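# Limits of Snapshot Inversion in Quantum Machine Learning: The Optimal Exponent under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradients of a variational quantum circuit can expose a *snapshot* of its input. Heredge et al. gave efficient inversion attacks for certain encodings that split into subsystems with constantly many features, and resorted to grid search otherwise. We ask: *How far can these attacks be improved?*

Consider $d$ features on at most $2d$ qubits, with a frequency budget $R\le \mathrm{poly}(d)$ per feature. Suppose that $b$ bits of each snapshot component determine the input, where $\log^2 d\le b\le d$, and that the model has size at most $2^b$. We give a classical attack running in time $\big(O(R\sqrt{db})\big)^d$. Under the randomized Strong Exponential Time Hypothesis (SETH), no classical attack has worst-case time $(R\sqrt{db})^{(1-\gamma)d}$ for any $\gamma>0$. Even one layer of single-qubit rotations, followed by a fixed circuit, can require time $d^{(1-\gamma)d}$.

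Under the randomized Exponential Time Hypothesis (ETH), we also determine the subsystem size up to which separable encodings can be inverted in polynomial time. Assuming exponentially hard injective local one-way functions, we obtain hardness $(R\sqrt d)^{\Omega(d)}$ for uniformly random inputs observed with inverse-polynomial noise. All our hard models have a polynomial-dimensional Lie algebra, no barren plateau, and classically computable snapshots.

## I. Introduction

In federated learning, clients keep their data and share gradients. Heredge et al. [1] divided an attack on the gradients of a variational quantum circuit (VQC) into two stages. A *weak* privacy breach recovers the snapshot, which lists the expectation values of the encoded state on the dynamical Lie algebra (DLA) of the ansatz. A *strong* breach then inverts the snapshot. Once the first stage succeeds, privacy depends on one question: *How much computation does it take to recover an input from a snapshot that determines it?*

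Ref. [1] gives a polynomial-time attack when the encoded state factors into subsystems with $O(1)$ features each and has enough overlap with the DLA. For generic encodings it proposes grid search, which uses $2^{\Omega(bd)}$ points to match a snapshot to $b$ bits. It proves no lower bound. High-frequency encodings [2] and the DyLoC architecture [3] are likewise supported by the cost of particular attacks, while numerical attacks succeed on small models [4].

The closest complexity results concern the optimization of circuit parameters. That problem is NP-hard [5] and has an approximation scheme for constantly many parameters [6]. A recent report [7] gives complexity $n^{\Theta(k)}$ under ETH for $k\le\log n$ parameters. These results do not determine the constant in the exponent, or its dependence on frequency and precision.

We determine both for snapshot inversion. Table I summarizes the results.

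| Encoding | Attack | Excluded running time |
|---|---|---|
| Pauli product layer and a fixed circuit, $b=d$ | $(O(d))^d$ | $d^{(1-\gamma)d}$, under SETH (Theorem 1) |
| Separable, with $k$ features per subsystem, each loaded $R$ times | $\mathrm{poly}(n)$ if $k\log(kR)=O(\log n)$ | $\mathrm{poly}(n)$ if $k\log(kR)=\omega(\log n)$, under ETH (Theorem 2) |
| Generic | $(O(R\sqrt{db}))^d$ (Theorem 3) | $(R\sqrt{db})^{(1-\gamma)d}$, under SETH (Theorem 4) |
| Generic, with uniform inputs and small inverse-polynomial noise | Theorem 3 with $b=O(\log d)$ | $(R\sqrt d)^{o(d)}$, under Assumption 1 (Theorem 5) |

*Table I. Cost of a strong privacy breach on $n$ qubits. The first three lower bounds are worst-case.*

The attack expands the encoded state around the points of a randomly shifted coarse grid. Random signs make the expansion accurate at the true input, and unitarity supplies a polynomial certificate that rules out false solutions. The resulting polynomials are minimized by homotopy continuation, with an average-condition analysis in the tradition of [10].

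The lower bound combines two devices. A Hadamard transform exposes about $\frac12\log d$ extra bits per feature, as in the coin-weighing problem [9]. Permutation constraints then convert precision into further bits. Random relabeling into permutations, and testing one entry of a permutation through the others, are adapted from Lokshtanov, Marx and Saurabh [8].

Sec. II fixes the framework, and Sec. III builds trainable models with prescribed snapshots. Sec. IV proves the results in Table I. Secs. V and VI discuss them and conclude. The Appendix proves the minimization lemma.

## II. General Framework

### A. Encodings and Snapshots

The input is $x\in\mathcal X=[-\pi,\pi]^d$. An encoding prepares an $n$-qubit state $\psi(x)$ using fixed one- and two-qubit gates and *data gates* $\exp(-i\lambda x_jP/2)$, where $\lambda$ is real and $P$ is a Pauli string. All constants can be computed efficiently to any precision. Logarithms are to base two.

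**Definition 1 (Bandwidth).** An encoding has bandwidth $R$ if, for each $j$, the values $|\lambda|$ of the gates that load $x_j$ sum to at most $R$. It is *unit-angle* if every $\lambda$ equals 1.

Thus $R$ bounds the highest frequency in each feature. We take it to be a positive integer. For unit-angle encodings it bounds the number of uploads, as in Theorem 4 of [1].

The model output is $\langle\psi(x)|U(\theta)^\dagger OU(\theta)|\psi(x)\rangle$. The DLA $\mathfrak g$ is the Lie algebra generated by the generators of $U$. The ansatz is Lie algebra supported (LASA) if $iO\in\mathfrak g$. For an orthogonal basis $\{iB_\alpha\}$ of $\mathfrak g$, given as Pauli sums, the snapshot is
$$e_\alpha(x)=\langle\psi(x)|B_\alpha|\psi(x)\rangle .$$
We scale each $B_\alpha$ to have operator norm one. The slow Pauli expansion condition of [1] holds whenever $\mathfrak g$ lies in the span of $\mathrm{poly}(\dim\mathfrak g)$ Pauli strings.

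### B. Input Recoverability

Inversion can fail simply because the snapshot does not determine the input. We exclude that case.

**Definition 2 (Identifiability).** An input $x^*$ is *$b$-identifiable* if every $x\in\mathcal X$ with $\|e(x)-e(x^*)\|_\infty\le2^{-b}$ satisfies $\|x-x^*\|_2\le 1/(dR)$.

**Definition 3 (Snapshot Inversion).** Given the model and the exact snapshot of a $b$-identifiable input $x^*$, output a point within Euclidean distance $1/(dR)$ of $x^*$, with probability at least $2/3$.

Attackers are classical and randomized. The quantum-assisted attacker of [1] may also query snapshots of chosen inputs. In our hard models these queries can be answered classically in polynomial time, so the lower bounds cover that attacker too.

### C. Complexity Assumptions

We use ETH and SETH for randomized algorithms. ETH says that 3-SAT on $N$ variables needs time $2^{\Omega(N)}$. SETH says that for every $\gamma>0$, some $w$-SAT cannot be solved in time $2^{(1-\gamma)N}$.

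Call a CNF formula *$(w,\Delta)$-sparse* if its clauses have at most $w$ literals and each variable occurs in at most $\Delta$ clauses. The isolation lemma [11], followed by the sparsification lemma [12], gives the following.

**Fact 1.** Consider finding the satisfying assignment of a uniquely satisfiable $(w,\Delta)$-sparse formula. Under SETH, for every $\gamma>0$ there are $w,\Delta$ for which this is impossible in time $2^{(1-\gamma)N}$. Under ETH, there is a $\Delta$ for which, with $w=3$, it is impossible in time $2^{o(N)}$.

## III. Trainable Models with Prescribed Snapshots

Fix a positive integer $g$. A *test* is a function
$$\tau(x)=\prod_{l}\cos^2\frac{\langle\omega_l,x\rangle+\varphi_l}{2},\qquad \omega_l\in g^{-1}\mathbb Z^d,\qquad \sum_l|\omega_{l,j}|\le R\ \text{ for all }j. \tag{1}$$
Squared sines are obtained by shifting $\varphi_l$.

**Lemma 1 (Compilation).** Let $m,S$ be powers of two. Let each of $f_1,\dots,f_m$ be a sum of at most $S$ tests, each with at most $L$ factors. One can construct a VQC of size $\mathrm{poly}(m,S,L,d,Rg)$ on $L+O(\log 2mS)$ qubits with the following properties.

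1. The encoding has bandwidth $R$. The snapshot consists of zeros and the numbers $e_\alpha=(1-f_\alpha/2S)/m$.
2. The ansatz is LASA, has DLA $\mathfrak{su}(2)^{\oplus m}$, and has slow Pauli expansion.
3. For every $x$, each gradient component has variance at least $1/(32m^2)$ over uniform $\theta$. One gradient at a generic $\theta$ reveals the snapshot.

If $g=1$, the encoding is unit-angle. If also $R=1$ and every $\omega_l$ is a coordinate vector, the encoding can be taken to be $\bigotimes_jR_X(x_j)|0\rangle$ followed by an $x$-independent circuit, on $d+O(\log 2mS)$ qubits.

*Proof.* Prepare a uniform superposition of addresses $(\alpha,\sigma)\in[m]\times[4S]$. An address selects the $\sigma$-th test of $f_\alpha$, if there is one. Controlled on the address, prepare probe qubit $l$ in $R_Z(\varphi_l)|+\rangle$.

For each $j$, apply $Rg$ gates $\exp(-ix_jZ/2g)$ to a bus qubit initialized to $|0\rangle$. Address-controlled swaps route probe $l$ through $g|\omega_{l,j}|$ of these gates, conjugated by $X$ when $\omega_{l,j}<0$. Unused gates contribute only a phase.

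Apply Hadamard gates to the probes. Flip a flag qubit if a test was selected and all its probes read zero. Given $\alpha$, the flag is 1 with probability $f_\alpha/4S$. Its conditional state is diagonal, since its value is a function of the other registers. In the last case of the lemma, use the qubits $R_X(x_j)|0\rangle$ themselves as probes, with controlled rotations $R_X(\varphi_l)$ and no Hadamard gates.

For each $\alpha$, the ansatz applies rotations $R_X(\theta_{\alpha1})$, $R_Z(\theta_{\alpha2})$, $R_X(\theta_{\alpha3})$ to the flag, controlled on $\alpha$. The observable is $Z$ on the flag. The DLA has basis $i|\alpha\rangle\langle\alpha|\otimes\{X,Y,Z\}$ and is spanned by $3m$ Pauli strings. This proves items 1 and 2.

The output is
$$\sum_\alpha e_\alpha\,(\cos\theta_{\alpha1}\cos\theta_{\alpha3}-\sin\theta_{\alpha1}\cos\theta_{\alpha2}\sin\theta_{\alpha3}).$$
Each partial derivative is a known multiple of one $e_\alpha\ge1/(2m)$ and has variance at least $e_\alpha^2/8$. This proves item 3. ∎

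We call these VQCs *test models*.

## IV. Snapshot Invertibility

### A. A Family of Hard Encodings

Choose powers of two $r\ge2$ and $g\ge1$, and an integer $M$ with $Mrg\le d$. Let $R_0$ be the largest power of two at most $R$, and put $Q=R_0g$. Let $q$ be the largest power of two satisfying
$$q\le R_0\max\Big\{1,\sqrt{g/(2\ln 4d)}\Big\}.$$
For fixed $w,\Delta$, define the *capacity*
$$N_0=(M-w\Delta)\,rg\,\log(rq). \tag{2}$$

**Proposition 1.** Given a $(w,\Delta)$-sparse formula with at most $N_0$ variables, a randomized $\mathrm{poly}(dR)$-time procedure outputs a test model with $d$ features and bandwidth $R$, and a rational vector $e^*$. If the formula is uniquely satisfiable, then with probability at least $\frac12\exp(-Mrg)$:

1. $e^*$ is the exact snapshot of a $b_0$-identifiable input $x^*$, where $b_0=O(r\log(dR))$;
2. any point within $1/(dR)$ of $x^*$ yields the satisfying assignment in polynomial time.

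The implied constants depend only on $w$ and $\Delta$.

*Proof.* **Coordinates.** Arrange $Mrg$ features into $M$ arrays, each with $r$ rows and $g$ columns. Call the other features *spare*. Let $H$ be the Sylvester Hadamard matrix of order $g$, so $H^2=gI$. In each row put $y=Hx/g$, so that $x=Hy$. For $x\in\mathcal X$, every $y_j$ lies in $[-\pi,\pi]$.

Let $\Gamma$ consist of the $rQ$ odd multiples of $\pi/(rQ)$ in $[-\pi,\pi]$. The *color* of $v\in\Gamma$ is $Qv$ modulo $2\pi$. There are $r$ equally spaced colors. The set $\Gamma_0=\{v\in\Gamma:|v|<\pi q/Q\}$ contains $q$ points of each color. Call $y$ *proper* if its entries lie in $\Gamma$ and every column contains all $r$ colors.

**Storing the formula.** Greedily partition the variables into $w\Delta$ classes, so that no clause contains two variables of one class. Cut each class into pieces of at most $rg\log(rq)$ variables. By (2), at most $M$ pieces are needed.

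Assign each piece to its own array, with $\log(rq)$ variables per entry. Fill unused places with new variables fixed by unit clauses. The variables of each clause now lie in different arrays. Independently for each entry, choose a uniformly random bijection between $\{0,1\}^{\log(rq)}$ and $\Gamma_0$.

**Tests.** For an entry $j$ in column $C$ and a value $v\in\Gamma$, define
$$I_{j,v}=\prod_{j'\in C\setminus\{j\}}\sin^2\frac{Q(y_{j'}-v)}2\ \prod_{t=0}^{\log Q-1}\cos^2\frac{2^t(y_j-v)}2 .$$
At a proper point, $I_{j,v}$ vanishes unless $y_j=v$. Indeed, if their colors differ, another entry of $C$ has the color of $v$, and a sine vanishes. If their colors agree and $y_j\ne v$, then $y_j-v=2\pi k/Q$ with $0<|k|<Q$, and a cosine vanishes.

Use the following tests:

- (T1) $\prod_{j\in C}\sin^2((Qy_j-\varphi)/2)$, for each column $C$ and color $\varphi$.
- (T2) $I_{j,v}$, for each entry $j$ and each $v\in\Gamma\setminus\Gamma_0$.
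- (T3) $\prod_jI_{j,v_j}$, for each clause and each tuple of values $v_j\in\Gamma_0$ that falsifies it. Here $j$ ranges over the entries storing its variables.
- (T4) $\sin^2(x_j/2)$, for each spare feature.

Each test uses at most one entry from each row, with total frequency at most $Q$ in that entry. Its total frequency in each $x_j$ is therefore at most $Q/g\le R$, as (1) requires.

There are $\mathrm{poly}(dR)$ tests, each with at most $w(r+\log Q)$ factors. Apply Lemma 1 with $S=1$, padding the list with zero functions. Let $e^*$ be the vector obtained by setting every $f_\alpha=0$.

**Completeness.** Let $y^*$ encode the satisfying assignment. Its entries are independent and uniform on $\Gamma_0$. It is proper with probability $(r!/r^r)^{Mg}\ge\exp(-Mrg)$. In that event all tests vanish at $x^*=Hy^*$, with spare features set to zero.

It remains to check that $x^*\in\mathcal X$. Conditioned on properness, the columns are independent and each entry is still uniform on $\Gamma_0$. Each non-spare $x_j^*$ is thus a sum of $g$ independent symmetric variables bounded by $\pi q/Q$. If $q=R_0$, this gives $|x_j^*|\le\pi$. Otherwise Hoeffding's inequality gives
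$$\Pr[|x_j^*|>\pi]\le2\exp\big(-R_0^2g/2q^2\big)\le 1/(2d).$$
So $x^*\in\mathcal X$ with conditional probability at least $1/2$.

**Identifiability.** Put $\delta=1/(4d^2R)$. Suppose that every test is less than $\delta^{2wr}$ at some $x\in\mathcal X$.

By (T1), for each column and color, some entry has $Qy_j$ within $\pi\delta$ of that color modulo $2\pi$. Colors are $2\pi/r$ apart, so these entries are distinct. Hence $y$ is entrywise within $\pi\delta/Q$ of a proper point $\hat y$. The rounded entries stay in $\Gamma$ because $\pm\pi$ is at distance $\pi/(rQ)$ from the nearest odd multiple of $\pi/(rQ)$.

In $I_{j,\hat y_j}(y)$, each sine has absolute value at least $\sin(\pi/r)-\pi\delta/2\ge1/r$. The product of squared cosines is at least $1-\pi^2\delta^2/12\ge1/4$. Therefore
$$I_{j,\hat y_j}(y)\ge r^{-2r}\ge\delta^{2r}.$$
By (T2) and (T3), $\hat y$ has entries in $\Gamma_0$ and satisfies every clause. Uniqueness gives $\hat y=y^*$. Together with (T4), this yields $\|x-x^*\|_\infty\le\pi\delta$, and so $\|x-x^*\|_2\le1/(dR)$.

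A snapshot within $2^{-b_0}$ of $e^*$ has all tests at most $2m2^{-b_0}$. Any $b_0>2wr\log(1/\delta)+\log 2m$ therefore works.

Finally, an error of $1/(dR)$ in $x$ changes each $y_j$ by less than $\pi/(rQ)$. Rounding recovers $y^*$. ∎

**Lemma 2.** Let $R\le d^{O(1)}$ and $E(d)\ge\frac12d\log d$. Suppose $R,r,g,M$ are efficiently computable from $d$, and $N_0\ge(1-o(1))E(d)$ for all fixed $w,\Delta$. Under SETH, for every $\gamma>0$ there are $w,\Delta$ for which the models of Proposition 1 cannot be inverted in time $2^{(1-\gamma)E(d)}$.

*Proof.* Fix $A$ with $dR\le d^A$ for large $d$. Given a formula with $N$ variables, take $d=\lfloor N/(A\log N)\rfloor$. Since $rq\le dR$, we have $N/(3A)\le N_0\le N$ for large $N$.

Enumerate the assignments to $N-N_0$ variables. For each restricted formula, run the construction and the supposed inverter $O(\exp d)=2^{o(N)}$ times. Stop each run at its time bound, and check the assignment it returns.

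This finds the unique solution in time
$$2^{N-N_0}\,2^{(1-\gamma+o(1))N_0}\le2^{(1-\gamma/(3A)+o(1))N}.$$
The saving is independent of $w$ and $\Delta$, contradicting Fact 1. ∎

### B. Snapshot Inversion for Local Encodings

#### 1. Pauli Product Encoding

Theorem 3 of [1] inverts the product encoding when the DLA contains suitable single-qubit operators. Without that overlap, inversion can cost more than any polynomial in the Hilbert space dimension.

**Theorem 1.** Assume SETH and let $\gamma>0$. There are polynomial-size test models on $d+O(\log d)$ qubits whose encoding is $\bigotimes_jR_X(x_j)|0\rangle$ followed by an $x$-independent circuit, and for which $d$-identifiable inputs cannot be recovered in worst-case time $d^{(1-\gamma)d}$.

*Proof.* Take $R=g=1$. Let $r$ be the largest power of two at most $d/\log^2d$, and let $M=\lfloor d/r\rfloor$. Then $Q=q=1$, and every frequency vector is a coordinate vector. The last case of Lemma 1 applies. Moreover, $b_0=o(d)$ and $N_0=(1-o(1))d\log d$. Apply Lemma 2. ∎

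#### 2. General Pauli Encoding

Consider a polynomial-size separable encoding on $n$ qubits. One subsystem depends on $k$ features, each loaded by at most $R$ unit-angle gates. Assume that:

- between $k$ and $\mathrm{poly}(n)$ nonzero snapshot components are supported on this subsystem;
- these components can be evaluated classically in polynomial time;
- its features are $n$-identifiable from these components, with $k$ in place of $d$ in Definition 2.

Theorem 4 of [1] treats $k=O(1)$ and $R=\mathrm{poly}(n)$.

**Theorem 2.** Let $k(n)\le n$ and $R(n)\le\mathrm{poly}(n)$ be efficiently computable.

(a) If $k\log(kR)=O(\log n)$, the subsystem can be inverted in time $\mathrm{poly}(n)$.

(b) If $k\log(kR)=\omega(\log n)$, this is impossible in the worst case under ETH.

*Proof.* (a) Each component is a trigonometric polynomial with frequencies in $\{-R,\dots,R\}^k$. A discrete Fourier transform on $(2R+1)^k$ evaluations gives its coefficients to $\mathrm{poly}(n)$ bits. The squared distance to the observed snapshot is a polynomial of degree at most $2kR$ in the variables $\cos x_j,\sin x_j$, subject to $k$ circle equations.

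Feasibility of $s$ real polynomial constraints of degree $D$ in $v$ variables can be decided in time $(sD)^{O(v)}$ times a polynomial in the coefficient length [13]. Bisection on the coordinates thus matches the snapshot to $n$ bits in time $(2kR)^{O(k)}\mathrm{poly}(n)$.

(b) Take $w=3$, $g=1$ and $d=k$. For $k'\le k$, let $r$ be the largest power of two at most $\sqrt{k'}$, and let $M=\lfloor k'/r\rfloor$. For large $k'$, the capacity is at least $ck'\log(k'R)$ for a constant $c>0$. Note that $k(n)\to\infty$, since $R\le\mathrm{poly}(n)$.

Given $N$, choose the least $n$ with $ck\log(kR)\ge N$. The hypothesis applied to $n-1$ gives $n=2^{o(N)}$. Take $k'=\min\{k,\lceil CN/\log N\rceil\}$ for a large constant $C$. The capacity is then at least $N$.

Proposition 1 gives a unit-angle model on $O(\sqrt n)$ qubits, with $b_0\le n$. Tests (T1) and (T4) supply $k$ nonzero components. Pad the model with idle qubits. Then $O(\exp k')$ calls to a polynomial-time inverter solve the formula in time $2^{o(N)}$, contradicting Fact 1. ∎

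Under ETH, the restriction $k=O(1)$ in [1] is therefore optimal when $R=n^{\Omega(1)}$. This case parallels [7]. When $R$ is at most polylogarithmic, the threshold is $k=\Theta(\log n/\log\log n)$.

### C. Snapshot Inversion for Generic Encodings

#### 1. The Attack

Suppose the encoding has $T$ data gates. Let $\psi_t(x)$ be the state just before data gate $t+1$, with $\psi_T=\psi$. At a real base point $a$, write
$$\psi_t(a+u/R)=\sum_{k\ge0}\psi_{t,k}(u),$$
where $\psi_{t,k}$ is homogeneous of degree $k$. For a truncation order $K$, define
$$\Psi_t=\sum_{k\le K}\psi_{t,k},\qquad \mathcal E(u)=T(K+1)\sum_{t<T}\sum_{k\le K}4^{k-K}\|\psi_{t,k}(u)\|^2 .$$
For an observed snapshot $\hat e$, define the following polynomial in real $u$:
$$p_a(u)=\sum_\alpha\big(\langle\Psi_T(u)|B_\alpha|\Psi_T(u)\rangle-\hat e_\alpha\big)^2+\mathcal E(u). \tag{3}$$

**Algorithm 1: Snapshot Inversion for Generic Encodings**

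*Require:* the model, $\hat e$, and $b$.

1. Set $h=\sqrt{b/d}/R$ and $K=C_0b$, for a sufficiently large constant $C_0$.
2. Shift the grid $2h\mathbb Z^d$ uniformly at random.
3. For each grid point $a$, form the box $\Omega_a=\{u:\|u\|_\infty\le Rh,\ a+u/R\in\mathcal X\}$.
4. If $\Omega_a$ is nonempty, minimize $p_a$ on it to additive error $4^{-b}/64$, using Lemma 3.
5. Return the point $a+u/R$ with the smallest value found.

**Lemma 3 (Polynomial Minimization).** Let $p$ be a real polynomial in $d$ variables of degree at most $D$, where $2\le D=O(d)$. Suppose its coefficients have absolute sum $2^{O(d)}$. Given a box $\Omega\subseteq[-1,1]^d$ and $\eta=2^{-O(d)}$, one can find $u\in\Omega$ with $p(u)\le\min_\Omega p+\eta$, with probability at least $0.8$, in time $D^d2^{O(d)}$.

The proof is in the Appendix.

**Theorem 3.** Let $1\le b\le d$ and $R\le d^{O(1)}$. Suppose an encoding has bandwidth $R$, at most $2d$ qubits, at most $2^b$ gates, and $m\le2^b$ snapshot components. If $\|\hat e-e(x^*)\|_2\le2^{-b}/16$ for some $x^*\in\mathcal X$, then with probability at least $2/3$ Algorithm 1 returns $x\in\mathcal X$ with
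$$\|e(x)-e(x^*)\|_\infty\le2^{-b}.$$
Its running time is $\big(O(R\sqrt{db})\big)^d$. In particular, it recovers every $b$-identifiable input.

*Proof.* **The certificate bounds the error everywhere.** For real $u\in[-1,1]^d$, the states at $a+u/R$ satisfy $\psi_t=W_te^{-i\vartheta_tP_t}\psi_{t-1}$. Here $W_t$ is a unitary independent of $u$, and $\vartheta_t$ is linear in $u$ with $|\vartheta_t|\le1/2$. The terms discarded at step $t$ obey
$$\|W_te^{-i\vartheta_tP_t}\Psi_{t-1}-\Psi_t\|\le\sum_{k\le K}\|\psi_{t-1,k}\|\sum_{l>K-k}\frac{2^{-l}}{l!}\le\sum_{k\le K}2^{k-K}\|\psi_{t-1,k}\| .$$
By unitarity, the final error is at most the sum of these errors. Cauchy–Schwarz gives $\|\psi_T-\Psi_T\|^2\le\mathcal E(u)$. Hence, whenever $\mathcal E(u)\le1$,
$$\big|\langle\Psi_T|B_\alpha|\Psi_T\rangle-e_\alpha(a+u/R)\big|\le3\sqrt{\mathcal E(u)} . \tag{4}$$

**The certificate is small at the true input.** Let $a$ be the grid point nearest to $x^*$, and put $u^*=R(x^*-a)$. The coordinates of $u^*$ are independent and symmetric, and $\|u^*\|_2^2\le b$.

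The coefficients of $\psi_{t,k}$ depend on $a$, and hence on $u^*$. We therefore expand around the fixed point $x^*$:
$$\psi_t(x^*+v/R)=\sum_{\kappa\in\mathbb N^d}c_\kappa v^\kappa,\qquad\|c_\kappa\|\le\prod_j\frac{2^{-\kappa_j}}{\kappa_j!}. \tag{5}$$
The bound follows by expanding each data gate and using Definition 1.

Set $v=su^*$ for complex $s$, and condition on the numbers $|u_j^*|$. Group the monomials by their set of odd exponents. Different groups are orthogonal under the random signs, so
$$\mathbb E\|\psi_t(x^*+su^*/R)\|^2\le\prod_j\Big(\cosh^2\tfrac{|su_j^*|}2+\sinh^2\tfrac{|su_j^*|}2\Big)=\prod_j\cosh|su_j^*|\le\exp(|s|^2b/2).$$

Since $a+zu^*/R=x^*+(z-1)u^*/R$, Parseval's identity on $|z|=2$ gives
$$\mathbb E\sum_k4^k\|\psi_{t,k}(u^*)\|^2\le\exp(9b/2).$$
Thus $\mathbb E\,\mathcal E(u^*)\le T^2(K+1)4^{-K}\exp(9b/2)$. As $T,m\le2^b$, a large enough $C_0$ ensures that
$$(9m+1)\mathcal E(u^*)\le4^{-b}/256$$
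with probability at least $0.9$.

**Correctness.** In that event, (4) and the triangle inequality give $\sqrt{p_a(u^*)}\le2^{-b}/8$. If minimization succeeds in this box, the returned point $x$ has value $p\le4^{-b}/32$. Whichever box it comes from, (3) and (4) imply
$$\|e(x)-\hat e\|_\infty\le4\sqrt p\le2^{-b}/\sqrt2 .$$
This proves the accuracy claim, with probability at least $0.9\cdot0.8>2/3$.

**Running time.** Each $p_a$ has degree at most $4K=O(b)$ and at most $2^{d+4K}$ monomials. The bound (5) holds at any real base point, so the coefficients of $p_a$ have absolute sum $2^{O(d)}$. State-vector simulation computes them to $\mathrm{poly}(d)$ bits in time $2^{O(d)}$.

Each box therefore costs $(O(b))^d$. There are at most $(\pi/h+2)^d=\big(O(R\sqrt{d/b})\big)^d$ boxes. ∎

#### 2. The Matching Lower Bound

**Theorem 4.** Let $R(d)\le d^{O(1)}$ and $\log^2d\le b(d)\le d$ be efficiently computable. Under SETH, for every $\gamma>0$, snapshot inversion for the models of Theorem 3 is impossible in worst-case time $(R\sqrt{db})^{(1-\gamma)d}$. This holds even for polynomial-size test models with exact snapshots.

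*Proof.* Let $r$ be the largest power of two at most $\max\{2,b/\log^2d\}$. Let $g$ be the largest power of two at most $d/(r\log d)$, and let $M=\lfloor d/(rg)\rfloor$. Then
$$(M-w\Delta)rg=(1-o(1))d,\qquad rq\ge\frac{R\sqrt{db}}{O(\log^2d)} .$$
So $N_0\ge(1-o(1))\,d\log(R\sqrt{db})$.

The models have $b_0=o(b)$, use $o(d)$ qubits, and have size $\mathrm{poly}(d)\le2^b$ for large $d$. Apply Lemma 2. ∎

Taking $r=2$ gives $b_0=O(\log d)$, with a constant depending on $\gamma$. The lower bound $(R\sqrt d)^{(1-\gamma)d}$ thus holds even when polynomially many measurement shots determine the input.

### D. Snapshot Inversion for Random Inputs

Worst-case hardness need not protect typical data. A stronger assumption gives hardness for uniform inputs.

**Assumption 1.** There are constants $c>0$ and $w$, and injective maps $F_N:\{0,1\}^N\to\{0,1\}^{O(N)}$, with two properties. Each output depends on at most $w$ inputs, and each input affects at most $w$ outputs. For large $N$, no circuit of size $2^{cN}$ inverts $F_N$ on a uniform input with probability at least $2^{-cN}$.

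Goldreich's function [14] is the usual candidate for an exponentially hard local one-way function. Injectivity is part of our assumption. Below, *negligible* means $d^{-\omega(1)}$.

**Theorem 5.** Under Assumption 1, for $R\le d^{O(1)}$ and large $d$ that are powers of four, there are polynomial-size test models of bandwidth $R$ such that:

(a) $\|x-x'\|_2\le\mathrm{poly}(d)\,\|e(x)-e(x')\|_\infty$ for all $x,x'\in\mathcal X$.

(b) Fix any constant $A$. Let $x$ be uniform in $\mathcal X$, and add independent Gaussian noise of standard deviation $d^{-A}$ to each snapshot component. Circuits of size $(R\sqrt d)^{(c-o(1))d}$ recover $x$ to distance $1/(dR)$ with only negligible probability.

By (a), for large $A$ the noisy snapshot still determines $x$ to that distance with high probability.

*Proof.* **Construction.** Let $H$ have order $d$, and put $y=Hx/(2d)$, so $\|y\|_2\le\pi/2$. Set $L=\log d$, and choose a power of two $J\in[L,2L)$. Let $Q$ be the largest power of two with $wLQ\le2dR$. Define
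$$\ell=2\pi J^2/Q,\qquad q=Q/(J^2\sqrt d),\qquad N=d\log q=(1-o(1))\,d\log(R\sqrt d).$$

Divide the line into cells $[k\ell,(k+1)\ell)$, keeping those that meet $[-2,2]$. Define
$$\chi(z)=\prod_{t<\log Q}\cos^{2L}\frac{2^tz}2=\Big(\frac{\sin(Qz/2)}{Q\sin(z/2)}\Big)^{2L},\qquad W_k(z)=\sum_{v=0}^{J^2-1}\chi\Big(z-k\ell-\frac{(2v+1)\pi}Q\Big).$$
On cell $k$, we have $W_k\ge(2/\pi)^{2L}\ge d^{-2}$. At points of $[-2,2]$ at distance at least $\ell/J$ from that cell, $W_k\le J^{2-2L}$, which is negligible. Everywhere, $W_k\le J^2$.

Write a vector of cell indices as $k=qh+s$, with $s\in\{0,\dots,q-1\}^d$ read as $N$ bits. Let $\tilde F(k)$ consist of $F_N(s)$ and the binary digits of $h$. This map is injective. Each output bit $o$ depends on a set $S_o$ of at most $w$ coordinates.

Apply Lemma 1, with $g=2d$, to two families of functions. The first consists of $\cos^2(\pi y_i/2\ell)$ and $\cos^2(\pi y_i/2\ell+\pi/4)$, which specify $y_i$ modulo $2\ell$. The second consists of
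$$f_{o,\sigma}(y)=\sum_{(k_i)_{i\in S_o}\equiv\sigma\ (\mathrm{mod}\ 2)}\tilde F_o(k)\prod_{i\in S_o}W_{k_i}(y_i),\qquad\sigma\in\{0,1\}^{S_o}.$$
Each is a sum of polynomially many tests, with total frequency at most $wLQ/(2d)\le R$ per feature.

**Part (a).** Let $k(y)$ be the cell vector of $y$, and let $\sigma$ be its parity pattern on $S_o$. Up to a negligible error, $f_{o,\sigma}(y)$ equals $\tilde F_o(k(y))$ times a weight. That weight is at least $d^{-2w}$ and depends only on $y$ modulo $\ell$.

Suppose all the functions differ by at most $\eta$ at $y$ and $y'$. The first family gives a point $y''\equiv y\pmod{2\ell}$ with $\|y''-y'\|_\infty=O(\eta)$. All the functions are $\mathrm{poly}(d)$-Lipschitz. If $\eta$ is below a suitable inverse polynomial, the second family therefore forces $\tilde F(k(y''))=\tilde F(k(y))$. Thus $y''=y$, which proves (a). For larger $\eta$, (a) follows from the diameter of $\mathcal X$.

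**Part (b).** We turn an attacker into an inverter for $F_N$. Given $F_N(s)$ for uniform $s$, draw $z$ uniformly from $[0,\ell)^d$. Draw $h$ uniformly from the $2^{O(d)}$ integer points of norm at most $2\sqrt d$. These choices implicitly define $y=(qh+s)\ell+z$.

This point is uniform on a union of $2^{O(d)}$ cubes of side $q\ell=2\pi/\sqrt d$. The union contains the image of $\mathcal X$, whose volume is $(\pi/\sqrt d)^d$. Conditioning on an event of probability $2^{-O(d)}$ therefore gives exactly the distribution induced by uniform $x$.

Call $i$ *marginal* if $y_i$ is within $\ell/J$ of a cell boundary. Put $\gamma=c/(2w^2+2)$. The probability of more than $\gamma d$ marginal coordinates is at most $2^d(2/J)^{\gamma d}=2^{-\omega(d)}$. This remains negligible after conditioning.

When there are at most $\gamma d$ marginal coordinates, guess:

- the parities of all $s_i$;
- all bits of the marginal $s_i$;
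- all bits that share an output of $F_N$ with a bit of a marginal $s_i$.

This takes at most $d+(w^2+1)\gamma N=d+cN/2$ guessed bits.

Correct guesses determine the first family exactly. In the second family, a term is negligible unless each $k_i$ is the true cell or, for marginal $i$, the adjacent one. The weights of the remaining terms are known from $z$. Their coefficients are given bits of $F_N(s)$ or $h$ if $S_o$ has no marginal coordinate. Otherwise they follow from the guesses.

We thus obtain the snapshot up to negligible error. After adding the Gaussian noise, its distribution is at negligible statistical distance from the attacker's true input, for each such $y$.

A successful attack determines $y_i$ to better than $\ell/2$, and hence reveals $s$ because $z$ is known. An inverse-polynomial success probability would invert $F_N$ with probability $2^{-cN/2-O(d)}>2^{-cN}$. For attackers of size $2^{cN}/2$, this contradicts Assumption 1. ∎

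## V. Discussion

### A. Trainability, Frequency and Privacy

Ref. [1] suggests that privacy against quantum-assisted attacks may require exponentially large frequencies. Under SETH, Theorems 3 and 4 show that the worst-case cost is, to leading order,
$$d\big(\log R+\tfrac12\log d+\tfrac12\log b\big)$$
bits of work. Bandwidth one already permits superexponential cost. Theorem 5 gives the same qualitative conclusion for uniform inputs under Assumption 1.

The optimal exponent is attained by models without barren plateaus whose snapshots are explicit products of cosines. Within the range of Theorem 4, making an encoding hard to simulate therefore cannot increase the leading worst-case exponent.

### B. Future Directions

Our hard encodings are designed for the reductions. We do not show that a standard feature map is private, or that these models learn a useful task. The constant in the average-case exponent depends on Assumption 1 and is not shown to be optimal. The optimal exponent for fully quantum attackers is also left open, as is the case of encodings on many more than $d$ qubits.

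## VI. Conclusion

Grid search for snapshot inversion can be improved substantially: its cost per feature drops from exponential in the number of precision bits to the square root of that number. Under SETH, the resulting attack has the optimal worst-case exponent throughout the stated range. Under ETH, polynomial-time inversion of separable encodings extends to $k\log(kR)=O(\log n)$ and fails when this quantity is $\omega(\log n)$.

## Appendix: Proof of Lemma 3

**1. A random tilt makes the minimum nondegenerate.** Draw $c$ uniformly from $[-\tau,\tau]^d$, where $\tau=\eta/(4d)$. Let $u_c$ attain
$$\Phi(c)=\max_{u\in\Omega}\big(\langle c,u\rangle-p(u)\big).$$
Then $p(u_c)\le\min_\Omega p+\eta/2$.

The function $\Phi$ is convex, with partial derivatives in $[-1,1]$. By Alexandrov's theorem it is twice differentiable almost everywhere. Integration along coordinate lines gives $\mathbb E\,\partial_j^2\Phi\le1/\tau$. So, with probability at least $0.95$, we have $\nabla^2\Phi(c)\preceq\kappa I$ for $\kappa=20d/\tau$.

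For $u_c+z\in\Omega$, compare the Taylor expansion of $\Phi(c+z/\kappa)$ with the lower bound supplied by the point $u_c+z$. This gives
$$p(u_c+z)-p(u_c)-\langle c,z\rangle\ge\big(\tfrac1{2\kappa}-o(1)\big)\|z\|^2\qquad(z\to0).$$

Restrict to the face whose relative interior contains $u_c$, and let $f$ be its dimension. On that face, $G=\nabla p-c$ satisfies $G(u_c)=0$ and $\|G'(u_c)^{-1}\|\le\kappa$. The algorithm tries all $3^d$ faces, with a fixed time budget for each. Vertices are checked directly, so assume $f\ge1$.

**2. The homotopy.** Draw each $y_i$ uniformly from the complex disc of radius $\nu$. For $u\in\mathbb C^f$, put
$$F_t(u)_i=\nu u_i^{2D}+tG_i(u)-y_i .$$
Choose $\nu=2^{-O(d)}$ sufficiently small. For every $|t|=1$, the Newton–Kantorovich theorem then gives a zero so close to $u_c$ that its real part, clipped to $\Omega$, has value at most $p(u_c)+\eta/4$. It suffices to approximate all zeros for one such $t$.

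Let $A\ge1$ bound the coefficient sums of the $G_i$. For $|t|\le2$, the equation for the largest coordinate shows that every zero satisfies
$$\|u\|_\infty\le L_0:=((2A+1)/\nu)^{1/D}.$$
On the polydisc of radius $2L_0$, the first and second derivatives of $F$ in $(t,u)$ are bounded by some $\Lambda=2^{O(d)}$, $\Lambda\ge1$.

**3. Average conditioning.** Fix $|t|\le2$, indices $i,l$, and all $y_j$ with $j\ne i$. At a nonsingular zero, $(F_t'^{-1})_{li}=\partial u_l/\partial y_i$. By change of variables, the integral over $y_i$ of $\sum_u|\partial u_l/\partial y_i|^2$ is the area covered by $u_l$, counted with multiplicity.

Where this derivative is nonzero, prescribing $u_l$ together with the other $f-1$ equations gives an isolated solution. Bézout's theorem bounds the multiplicity by $(2D)^{f-1}$. Since $|u_l|\le L_0$, summing over nonsingular zeros gives
$$\mathbb E_y\sum_{u}\|F_t'(u)^{-1}\|_F^2\le f^2(2D)^{f-1}L_0^2/\nu^2\le D^d2^{O(d)} . \tag{6}$$

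**4. Avoiding singularities.** With probability at least $0.99$, all $|y_i|\ge\nu/(10\sqrt d)$. Then, for $|t|\le t_0=2^{-O(d)}$, every zero has $|u_i|^{2D}\ge1/(20\sqrt d)$, and its Jacobian is diagonally dominant.

Consider the variety $\{(t,u):F_t(u)=0,\ \det F'_t(u)=0\}$. Each irreducible component projects onto either one value of $t$ or a cofinite set. The latter has just been excluded. By Bézout's inequality, there are at most $D^{O(d)}$ singular values of $t$, all of modulus greater than $t_0$.

For uniform $\varphi$, the segment from $0$ to $e^{i\varphi}$ stays at distance $\varrho=D^{-O(d)}$ from these values with probability at least $0.99$. In the $\varrho$-neighborhood of the segment, the zeros are bounded and nonsingular. They therefore form $(2D)^f$ holomorphic branches, starting at the explicit zeros $u_i^{2D}=y_i/\nu$.

**5. Tracking the zeros.** Along a branch put $\mu=1+\|F_t'^{-1}\|$. The zero moves at speed at most $\Lambda\mu$. Within distance $1/(8\Lambda\mu)$ of it, Newton's method converges quadratically and $\mu$ changes by at most a factor of two.

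Steps in $t$ of size $\Theta((\Lambda\mu)^{-2})$, each followed by Newton iterations, thus track the branch in $O(1+\Lambda^2\int\mu^2|dt|)$ steps. By (6) and Markov's inequality, the total over all branches is $D^d2^{O(d)}$ with probability at least $0.95$.

To bound the required precision, integrate (6) over $|t|\le2$. Apply Markov's inequality and the sub-mean-value inequality on discs of radius $\varrho$. With probability at least $0.95$, this gives $\mu\le D^{O(d)}$ along every branch. Hence $\mathrm{poly}(d)$ bits suffice for the arithmetic and the random parameters, and each step costs $2^{O(d)}$.

Refine the endpoints, take real parts, clip them to $\Omega$, and return the best candidate. The failure probabilities sum to at most $0.17$. ∎
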